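# Mean-square output tracking for Lipschitz-uncertain non-minimum-phase systems: entropy and spectral criteria

Claude

*Autonomous unpublished manuscript*

*Abstract:* Error-feedback tracking is studied for single-input single-output systems with a known linear part and an unknown globally Lipschitz nonlinearity. The linear part has an unstable zero and no imaginary zero. The nonlinearity acts inside the feedback loop and satisfies two small-gain conditions. The reference and the disturbances are unknown functions of an ergodic flow. It is proved that causal controllers can make the mean-square error arbitrarily small for all such signals if and only if the flow has zero entropy. Robustly stabilizing linear time-invariant controllers can do so if and only if the flow has singular spectrum. Both positive results are obtained with extended observers, and the tolerated Lipschitz constant does not shrink as the accuracy improves. The nonlinear observer needs no knowledge of the flow.

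*Keywords:* nonlinear uncertain system, non-minimum-phase system, extended observer, entropy, singular spectrum

## 1. Introduction

An extended observer lumps the unknown parts of a system into one signal and estimates it. In [1], Wang, Chen and Yuan use a linear high-gain extended observer to track an unknown reference from the tracking error alone. Their plant has no zero dynamics. They propose, as future work, to treat non-minimum-phase systems by extended observers and centre-manifold theory. High gain is not available there, because an unstable zero turns small sensitivity on a frequency band into large sensitivity elsewhere [2].

Several methods address parts of this problem. In [3] and [4], non-minimum-phase systems are regulated using a model of the exosystem, in [4] with an extended high-gain observer. However, finite-dimensional regulators cannot in general keep the error exactly zero under unstructured perturbations [5]. Stable inversion [6] gives exact tracking, but it uses the plant model and the future reference. In [7], finitely many harmonics of a periodic error are removed locally. In [8], the mean-square error is made arbitrarily small, for periodic signals and minimum-phase plants. These results leave open which signals an uncertain non-minimum-phase system can track with arbitrary accuracy and a fixed robustness margin.

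In this paper, that question is answered for the systems of Section 2, with the error measured in mean square. Zero entropy is the exact condition for causal controllers, and singular spectrum is the exact condition for linear time-invariant ones. In particular, linear observers suffice for every quasi-periodic exosystem, while some deterministic signals require a nonlinear observer. To my knowledge, both characterizations are new. The classical tools are credited where they are used.

## 2. Problem analysis

Consider the system

$$\dot x=Ax+Bu+Df(w,z),\qquad z=Hx,\qquad y=Cx,\qquad e=y-r(w).\tag{1}$$

Here $x\in\mathbb R^n$, the signals $u,y$ are scalar, and $z$ and $v=f(w,z)$ may be vectors. The matrices are known, $f$ and $r$ are unknown, and only $e$ is measured.

The exogenous state is $w(t)=\varphi_tw_0$. Here $\varphi$ is a measurable, measure-preserving, ergodic flow on a standard probability space $(W,\mu)$, and $w_0$ has law $\mu$. This covers deterministic exosystems with an ergodic invariant measure, as well as stationary ergodic random signals.

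The operators $U_tg=g\circ\varphi_t$ form a strongly continuous unitary group on $L^2(\mu)$. The power spectrum $\sigma_g$ of $g$ is defined by $\langle U_tg,g\rangle=\int e^{i\omega t}d\sigma_g(\omega)$. The following notions are standard [9].

- The flow has *singular spectrum* if every $\sigma_g$ is carried by a Lebesgue null set. Discrete spectra are included.
- The flow has *zero entropy* if the Kolmogorov–Sinai entropy of $\varphi_1$ is zero.
- The *Pinsker algebra* $\mathcal P$ is the largest invariant $\sigma$-algebra on which $\varphi_1$ has zero entropy. It is invariant under every $\varphi_t$.

Fix $L>0$. A pair of Borel functions $(f,r)$ is *admissible* if $f(\cdot,0)$ and $r$ are bounded, and

$$|f(w,z)-f(w,z')|\le L|z-z'|,\qquad \int\omega^{2n}d\sigma_r<\infty .$$

The last condition says that the reference has $n$ mean-square derivatives.

A *controller* forms $u(t)$ from $e|_{[0,t]}$, so that the closed-loop solution depends causally and measurably on the external signals. It is *admissible* if $x$ is almost surely bounded for every admissible pair and every $x(0)\in\mathbb R^n$. A *linear controller* is finite-dimensional and time-invariant. To be admissible, it must also give a Hurwitz closed loop for every $f=Fz$ with a constant matrix $\|F\|\le L$. The error is measured by

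$$J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,e(t)^2\,dt.\tag{2}$$

A sequence of admissible controllers *achieves tracking* if its errors satisfy $J_j\to0$ for every admissible pair and every $x(0)$.

Define

$$\begin{bmatrix}P_{11}&P_{12}\\P_{21}&G\end{bmatrix}=\begin{bmatrix}H\\C\end{bmatrix}(sI-A)^{-1}\begin{bmatrix}D&B\end{bmatrix},\qquad Z=P_{11}-\frac{P_{12}P_{21}}{G},$$

and let $N(s)=C\,\mathrm{adj}(sI-A)B$ be the zero polynomial. The function $Z$ is the transfer matrix from $v$ to $z$ on the zero dynamics. Write $\|M\|_\infty=\sup_\omega\|M(i\omega)\|$, also for unstable $M$.

Let $K$ be a linear controller that internally stabilizes the linear part, and put $u=Ke+q$ and $S=(1-GK)^{-1}$. Up to transients,

$$z=T_{11}v+T_{12}q-P_{12}KSr,\qquad e=T_{21}v+T_{22}q-Sr,\tag{3}$$

where

$$T_{12}=SP_{12},\quad T_{21}=SP_{21},\quad T_{22}=SG,\quad T_{11}=Z+\frac{P_{12}P_{21}}G S=Z+\frac{T_{12}T_{21}}{T_{22}}.\tag{4}$$

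If $A_K$ and $A_{\rm cl}$ are the controller and closed-loop matrices, then

$$T_{22}=\frac{N(s)\det(sI-A_K)}{\det(sI-A_{\rm cl})},\qquad S=1+KT_{22}.\tag{5}$$

**Assumption 1:** $N$ has no imaginary zero, $L\|Z\|_\infty<1$, and some stabilizing $K=K_0$ gives $L\|T_{11}\|_\infty<1$.

The last inequality is the usual small-gain condition for stabilization alone. The condition on $Z$ concerns the zero dynamics. It holds automatically for matched uncertainty, as in [1], because $D=B$ gives $Z=0$.

**Assumption 2:** $N$ has a zero $\zeta$ with $\operatorname{Re}\zeta>0$, and neither $P_{12}$ nor $P_{21}$ vanishes identically.

Assumption 1 holds throughout. Assumption 2 is needed only in Section 5. Until then, $K=K_0$. After a small shift of $A_K$, we may suppose that it has no imaginary eigenvalue. By (5), $T_{22}$ then has no imaginary zero.

We use the following consequence of the bounded real lemma [10].

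**(B)** Suppose a Hurwitz linear system has gain less than $1/L$ from $v$ to $z$, and is closed by $v=f(w,z)$. Then its state is bounded by a constant times the sum of the initial norm, $\sup|f(\cdot,0)|$ and the suprema of the other inputs. The constant does not depend on $f$.

**Time averages.** A *signal* is a measurable $X(t,w_0)$, $t\in\mathbb R$, with $\sup_t\mathbb E|X(t)|^2<\infty$. Closed-loop signals are extended by zero to $t<0$. A function $g\in L^2(\mu)$ is identified with the signal $U_tg$. Put

$$\langle X,Y\rangle_T=\frac1T\int_0^T\mathbb E\,X^{\mathsf T}Y\,dt,\qquad \|X\|_T^2=\langle X,X\rangle_T,\qquad \|X\|=\limsup_{T\to\infty}\|X\|_T .$$

Write $X\approx Y$ if $\mathbb E|X(t)-Y(t)|^2\to0$ as $t\to\infty$.

A proper rational $M$ without imaginary poles acts on signals as a constant plus convolution with a two-sided, exponentially decaying kernel. This action preserves $\approx$. On $L^2(\mu)$ it agrees with the spectral calculus of $U_t$. The decay of the kernel gives

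$$\big\|M(1_{[0,T]}X)-1_{[0,T]}MX\big\|_{L^2(\mathbb R\times W)}=O(1).\tag{6}$$

By (6) and Parseval's identity, quadratic inequalities that hold at every frequency also hold for $\langle\cdot,\cdot\rangle_T$, up to $o(1)$. In particular, $\|MX\|\le\|M\|_\infty\|X\|$.

**The extended state.** Let $\nu$ be the least relative degree among the entries of $T_{12}$ and $T_{22}$. Set

$$R_{12}=(1+s)^\nu T_{12},\qquad R_{22}=(1+s)^\nu T_{22},\qquad R_{21}=T_{21}/R_{22}.$$

None of these has an imaginary pole, and the first two are proper. So is $R_{21}$. This is clear if $R_{22}(\infty)\ne0$. Otherwise $R_{12}(\infty)\ne0$, and it follows from $R_{12}R_{21}=T_{11}-Z$.

The functions $P_{12}/G$ and $S/R_{22}$ have no imaginary poles and grow at most like $|\omega|^n$. They therefore map $r$ into $L^2(\mu)$. Since $L\|Z\|_\infty<1$, the contraction principle gives a unique solution in $L^2(\mu)$ of

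$$z^*=Zv^*+(P_{12}/G)\,r,\qquad v^*(w)=f(w,z^*(w)).\tag{7}$$

This is a mean-square counterpart of the centre manifold in [3] and of the stable inverse in [6]. Define the extended state and its estimate by

$$d=(S/R_{22})\,r-R_{21}v^*\in L^2(\mu),\qquad \hat d=(1+s)^{-\nu}q.$$

Substitution gives

$$z^*=T_{11}v^*+R_{12}d-P_{12}KSr,\qquad 0=T_{21}v^*+R_{22}d-Sr.$$

Put $\tilde z=z-z^*$, $\tilde v=v-v^*$ and $\tilde d=\hat d-d$. For bounded $q$, subtraction from (3) gives the error system

$$\tilde z\approx T_{11}\tilde v+R_{12}\tilde d,\qquad e\approx R_{22}\xi,\qquad \xi:=\tilde d+R_{21}\tilde v,\tag{8}$$

with $|\tilde v|\le L|\tilde z|$ for $t\ge0$. Thus the task is to estimate $d$. When $N$ has an unstable zero, $d$ depends on the future of the external signals.

## 3. Design of linear extended observer

The observer contains a copy of the stabilized linear loop, driven by $q$, and a stable proper filter $Q$. The control is

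$$u=K_0e+q,\qquad q=-Q\,(e-T_{22}q).\tag{9}$$

The filter is chosen so that $QT_{22}$ is near $1$ on most of the singular spectrum and near the segment $[0,1]$ at every frequency.

**Lemma 1:** Let $\sigma$ be a finite symmetric singular measure on $\mathbb R$, and let $\delta>0$. There is a stable, proper, real rational $Q$ such that $p=QT_{22}$ satisfies

$$|p(i\omega)|+|1-p(i\omega)|\le1+\delta\ \ \text{for all }\omega,\qquad \int|1-p(i\omega)|^2d\sigma\le\delta.\tag{10}$$

*Proof:* Fix a small $\epsilon>0$. Choose a compact symmetric Lebesgue null set $\Omega$ with $\sigma(\mathbb R\setminus\Omega)<\epsilon$.

Consider functions that are analytic in the right half-plane and continuous on its closure, including $\infty$. By Fatou's theorem, one such function $h$ equals $1$ on $i\Omega$ and has modulus less than $1$ elsewhere. By the Rudin–Carleson theorem, every continuous function on $i\Omega$ extends to such a function. See [11] for both results.

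Let $Q_0$ extend $1/T_{22}$. Replace $h$ by $h(s)\overline{h(\bar s)}$ and $Q_0$ by $\frac12(Q_0(s)+\overline{Q_0(\bar s)})$, so that both are real on the real axis. Put $p_0=Q_0T_{22}$.

We average powers of $h$, as in Bishop's peak-function arguments [12]. Start with $V_1=i\mathbb R\cup\{\infty\}$. Given a relatively open $V_k\supset i\Omega$, choose $n_k$ so that $|h^{n_k}p_0|\le\epsilon$ on $V_1\setminus V_k$. Then set

$$V_{k+1}=\{s\in V_k:\ |h^{n_k}p_0-1|<\epsilon\}.$$

On $V_l\setminus V_{l+1}$, the function $h^{n_k}p_0$ is within $\epsilon$ of $1$ for $k<l$, and within $\epsilon$ of $0$ for $k>l$. On $V_{m+1}$, the first $m$ of these functions are all within $\epsilon$ of $1$.

Let $Q_1=m^{-1}\sum_{k=1}^mh^{n_k}Q_0$. Then $Q_1T_{22}$ equals $1$ on $i\Omega$. On the whole imaginary axis it is within $\epsilon+\|p_0\|_\infty/m$ of $[0,1]$.

Finally, approximate $Q_1$ uniformly by a real polynomial $Q$ in $(1-s)/(1+s)$. Small $\epsilon$, large $m$ and a close approximation give (10). ∎

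**Theorem 1:** Under Assumption 1, there are admissible linear controllers (9), depending on the flow but not on $(f,r)$, such that

$$\limsup_{j\to\infty}J_j\le C_1\,\sigma_d^{\rm ac}(\mathbb R)$$

for every admissible pair and every $x(0)$. Here $\sigma_d^{\rm ac}$ is the absolutely continuous part of $\sigma_d$, and $C_1$ depends only on the linear part, $K_0$ and $L$. If the flow has singular spectrum, these controllers achieve tracking.

*Proof:* Let $(g_k)$ be a real orthonormal basis of $L^2(\mu)$, and let $\sigma$ be the singular part of $\sum_k2^{-k}\sigma_{g_k}$. The singular part of every $\sigma_g$ is absolutely continuous with respect to $\sigma$. Choose $\delta_0\in(0,1]$ with

$$\theta:=(1+\delta_0)L\max\{\|T_{11}\|_\infty,\|Z\|_\infty\}<1.$$

Apply Lemma 1 with $\delta=\delta_0/j$ to obtain $Q_j$ and $p_j$.

The difference between the state of the stabilized loop and that of its copy is not driven by $q$. Hence the linear part of the full closed loop is block triangular and Hurwitz. Its transfer matrix from $v$ to $z$ is

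$$M_j=T_{11}-T_{12}Q_jT_{21}=(1-p_j)T_{11}+p_jZ.$$

By (10), $L\|M_j\|_\infty\le\theta$. The small-gain theorem and (B) show that the controller is admissible and that $q$ is bounded.

From (8) and (9), $\hat d\approx p_j(d-R_{21}\tilde v)$. Therefore

$$\tilde z\approx M_j\tilde v-R_{12}(1-p_j)d,\qquad e\approx(1-p_j)T_{21}\tilde v-R_{22}(1-p_j)d.$$

Since $\|\tilde v\|\le L\|\tilde z\|$ and $\|1-p_j\|_\infty\le2$, we get

$$\sqrt{J_j}\le\left(\frac{2L\|T_{21}\|_\infty\|R_{12}\|_\infty}{1-\theta}+\|R_{22}\|_\infty\right)\left(\int|1-p_j|^2d\sigma_d\right)^{1/2}.$$

The functions $1-p_j$ are uniformly bounded and tend to zero in $\sigma$-measure. So the singular part of $\sigma_d$ contributes nothing in the limit. The remaining part contributes at most $(1+\delta_0/j)^2\sigma_d^{\rm ac}(\mathbb R)$ to the integral. ∎

## 4. Design of nonlinear extended observer

The nonlinear observer learns to predict $d$, although $d$ is never measured. The next lemma shows that one fixed filter of the tracking error gives a correction direction that is valid for every $f$. Its pointwise step is a scalar case of the projection lemma [13].

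**Lemma 2:** There are $c>0$ and a proper real rational $\lambda$ without imaginary poles such that, at every frequency and for all complex $v,a$,

$$\operatorname{Re}\big[\bar a\lambda(a+R_{21}v)\big]+|v|^2-L^2|T_{11}v+R_{12}a|^2\ge c\,|a+R_{21}v|^2.\tag{11}$$

*Proof:* Fix $\omega\in\mathbb R\cup\{\infty\}$, and put $\Phi(v)=|v|^2-L^2|T_{11}v+R_{12}|^2$. This function is convex and coercive, so $\{\Phi\le0\}$ is compact and convex.

If $1+R_{21}v=0$, then $v\neq0$ and $\Phi(v)=|v|^2-L^2|Zv|^2>0$. By separation in $\mathbb C$, some function $\Phi_0(v)=\operatorname{Re}[\lambda_0(1+R_{21}v)]$ is therefore positive on $\{\Phi\le0\}$.

Thus $\max(\Phi,\Phi_0)$ has a positive minimum. The theorem of the alternative for convex functions gives $t\in[0,1]$ with $\inf[t\Phi+(1-t)\Phi_0]>0$. Since $\Phi$ is bounded below, we may take $t>0$. For $\lambda=(1-t)\lambda_0/t$, the left side of (11) is positive when $a=1$, and also when $a=0$, $v\ne0$. By homogeneity it is positive definite.

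Positive definiteness is a convex condition on $\lambda$ and an open condition on $(\omega,\lambda)$. A partition of unity on $\mathbb R\cup\{\infty\}$ gives a continuous choice $\lambda(\omega)$. Average it with $\overline{\lambda(-\omega)}$, and approximate the result uniformly by a real Laurent polynomial in $(1-s)/(1+s)$. Compactness then gives $c$. ∎

The $j$th observer is constructed in four steps.

1) Put $\tau=1/j$ and $\mathcal A=j^{-1}\mathbb Z\cap[-j,j]$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int_0^1(1-\chi)^2\le1/j$. Put $\chi_k(t)=\chi(t/\tau-k)$. With $K_0$ started at rest, the control is

$$u=K_0e+q,\qquad q=\Big(1+\frac{d}{dt}\Big)^{\nu}\hat d,\qquad \hat d=\sum_{k\ge0}\hat d_k\chi_k,\tag{12}$$

where $|\hat d_k|\le j$ is specified below. By (B), the state is bounded for any such coefficients. Also by (B), there is a constant $\bar e_j$ such that $|e|\le\bar e_j$ whenever $|x(0)|$, $\sup|r|$ and $\sup|f(\cdot,0)|$ are at most $j$.

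2) Let $\psi$ be the real Schwartz function whose Fourier transform is that of $\chi_0/\tau$ multiplied by $\overline{\lambda(i\omega)/R_{22}(i\omega)}$. By Fubini's theorem, every scalar signal $X$ satisfies

$$\int\psi(t-k\tau)(R_{22}X)(t)\,dt=\frac1\tau\int\chi_k(t)(\lambda X)(t)\,dt.\tag{13}$$

Choose an integer $\ell\ge1$ with $2j\bar e_j\int_{|t|>\ell\tau}|\psi|\le1/j$, and define

$$g_k=\int_{|t-k\tau|\le\ell\tau}\psi(t-k\tau)e(t)\,dt.$$

This number is available at time $(k+\ell)\tau$.

3) List all finite-order Markov laws on $\mathcal A^{\mathbb N}$ with positive rational transition probabilities and a uniform initial block. Let $\rho$ be their mixture with weights $2^{-i}$. Such mixtures are standard in universal prediction [14].

4) Put $\Gamma=\bar e_j\|\psi\|_{L^1}$, and choose $\eta>0$ with

$$\tfrac12\eta\Gamma^2j^2+\Gamma j\,(e^{2\ell\eta\Gamma j}-1)\le1/j.\tag{14}$$

Write $\vartheta_0,\vartheta_1,\dots$ for the coordinates on $\mathcal A^{\mathbb N}$. Let $\rho_m$ be the probability law with density proportional to $\exp(-\eta\sum_{0\le k<m}g_k\vartheta_k)$ relative to $\rho$. In particular, $\rho_m=\rho$ for $m\le0$. The estimate is

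$$\hat d_k=\int\vartheta_k\,d\rho_{k-\ell}.\tag{15}$$

This is the exponential-weights rule [15] with a delay. It is deterministic and uses only measurements taken before time $k\tau$.

**Theorem 2:** Under Assumption 1, the controllers (12), (15) are admissible and depend neither on the flow nor on $(f,r)$. For every flow, every admissible pair and every $x(0)$,

$$\limsup_{j\to\infty}J_j\le C_2\,\big\|d-\mathbb E(d\mid\mathcal P)\big\|^2,\qquad C_2=\big(\|R_{22}\|_\infty\|\lambda\|_\infty/c\big)^2.$$

If the flow has zero entropy, these controllers achieve tracking.

*Proof:* Admissibility was shown in step 1. Take $j$ so large that $|e|\le\bar e_j$, and hence $|g_k|\le\Gamma$.

*Comparison with any sequence.* Let $Y_m$ be the normalizing constant of $\rho_m$, and put $b_k=\int\vartheta_k\,d\rho_k$. Hoeffding's lemma gives

$$\log(Y_{k+1}/Y_k)\le-\eta g_kb_k+\tfrac12\eta^2\Gamma^2j^2.$$

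For any $\alpha\in\mathcal A^{\mathbb N}$, we also have $Y_m\ge\rho[\alpha_0,\dots,\alpha_{m-1}]\exp(-\eta\sum_{k<m}g_k\alpha_k)$, where the brackets denote a cylinder set.

The density of $\rho_k$ relative to $\rho_{k-\ell}$ lies between $e^{-2\ell\eta\Gamma j}$ and $e^{2\ell\eta\Gamma j}$. Hence $|\hat d_k-b_k|\le j(e^{2\ell\eta\Gamma j}-1)$. These bounds and (14) give, on every trajectory,

$$\sum_{k<m}g_k(\hat d_k-\alpha_k)\le\frac1\eta\log\frac1{\rho[\alpha_0,\dots,\alpha_{m-1}]}+\frac mj.\tag{16}$$

*Choice of the sequence.* Let $d^\circ=\mathbb E(d\mid\mathcal P)$. Round $d^\circ$ to a nearest point of $\mathcal A$ by a fixed rule to obtain $\alpha_0$, and put $\alpha_k=U_{k\tau}\alpha_0$. Since $\varphi_\tau^{\,j}=\varphi_1$, this stationary process has zero entropy rate.

For any $\delta>0$, the entropy of $\alpha_k$ given a sufficiently long finite past is below $\delta$. One of the listed Markov laws has transition probabilities at least $e^{-\delta}$ times the corresponding conditional probabilities. The expected logarithm in (16) is then at most $2\delta m+O(1)$. Since $\delta$ is arbitrary,

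$$\limsup_{m\to\infty}\frac1m\,\mathbb E\log\frac1{\rho[\alpha_0,\dots,\alpha_{m-1}]}=0.\tag{17}$$

Put $d^\sharp=\sum_{k\ge0}\alpha_k\chi_k$. By stationarity,

$$\|d^\sharp-d^\circ\|\le\|\alpha_0-d^\circ\|+j^{-1/2}\|d^\circ\|+\sup_{0\le t\le\tau}\|U_td^\circ-d^\circ\|.\tag{18}$$

The right side tends to zero as $j\to\infty$.

*The closed loop.* Keep $j$ fixed and let $T=m\tau\to\infty$. By (13) and $e\approx R_{22}\xi$,

$$\langle\hat d-d^\sharp,\lambda\xi\rangle_T=\frac1m\sum_{k<m}\mathbb E\Big[(\hat d_k-\alpha_k)\int\psi(t-k\tau)e(t)\,dt\Big]+o(1).$$

Replacing the integral by $g_k$ changes this by at most $1/j$. From (16) and (17),

$$\langle\hat d-d^\sharp,\lambda\xi\rangle_T\le2/j+o(1).$$

Now apply (11) to $(v,a)=(\tilde v,\tilde d)$, using (6), (8) and $|\tilde v|\le L|\tilde z|$. This gives

$$c\|\xi\|_T^2\le\langle\hat d-d,\lambda\xi\rangle_T+o(1)\le\frac2j+\|\lambda\|_\infty\|d^\sharp-d\|_T\|\xi\|_T+o(1).$$

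The integrands have bounded expectations, so restricting $T$ to multiples of $\tau$ does not change upper limits. Young's inequality yields

$$J_j\le\|R_{22}\|_\infty^2\left(\frac4{cj}+\frac{\|\lambda\|_\infty^2}{c^2}\|d^\sharp-d\|^2\right).$$

The stated bound follows from (18). If the entropy is zero, then $d^\circ=d$. ∎

The memory of this observer grows with time. If a zero-entropy flow is known, a finite mixture suffices. Fix a dense sequence in real $L^2(\mu)$. For the $j$th observer, keep enough Markov laws to make the left side of (17) at most $\eta/j$ for the rounded versions of the first $j$ members. The proof then applies with any fixed member in place of $d^\circ$, and with $3/j$ in place of $2/j$. Again $J_j\to0$, and (15) is now a finite-dimensional filter.

## 5. Limits of controller design

Both lower bounds hold for the known plant $f=0$, even when the controller is designed for the given function $r$.

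The first develops the waterbed effect of [2]. Its proof combines the conformal map used for gain margins [16] with a Khinchin–Ostrowski argument. It applies even to band-limited references, which linear filters can predict with arbitrary accuracy.

**Theorem 3:** Let Assumptions 1 and 2 hold, and let $r$ be an admissible reference with $\sigma_r^{\rm ac}\ne0$. For $f=0$, the infimum of $J$ over all admissible linear controllers, of all orders, is positive.

*Proof:* Suppose that admissible linear controllers with sensitivities $S_j$ give

$$J_j=\int|S_j(i\omega)|^2d\sigma_r\to0.$$

Along a subsequence, $S_j(i\omega)\to0$ on a set $\Omega$ of positive Lebesgue measure. Each $S_j$ is analytic in the right half-plane, and $S_j(\zeta)=1$ by (5).

Choose a nonzero entry $\Psi$ of $P_{12}P_{21}/G$, and let $Z_0$ be the corresponding entry of $Z$. By (4), the corresponding closed-loop entry is $t_j=Z_0+\Psi S_j$.

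Closing this scalar channel with any gain $k\in[-L,L]$ preserves stability. So $1-kt_j(s)\ne0$ for $\operatorname{Re}s\ge0$, and $Lt_j$ omits $(-\infty,-1]\cup[1,\infty)$. The map $h\mapsto2h/(1+h^2)$ takes the unit disc conformally onto the complement of these rays. Hence

$$Lt_j=\frac{2h_j}{1+h_j^2},\qquad h_j\text{ analytic},\quad|h_j|<1.$$

Choose a nonzero rational $\beta$ such that $\beta$ and $\beta Z_0$ are bounded in the right half-plane. The analytic functions

$$F_j=\beta\,[\,2h_j-LZ_0(1+h_j^2)\,]=L\beta\Psi(1+h_j^2)S_j\tag{19}$$

are uniformly bounded, and they tend to zero almost everywhere on $i\Omega$. Let $m_s$ be the Poisson measure of the point $s$. Then

$$\log|F_j(s)|\le\int\log|F_j(i\omega)|\,dm_s(\omega)\to-\infty .$$

By Montel's theorem, $F_j\to0$ locally uniformly. Along a further subsequence, $h_j\to h$ locally uniformly.

The function $1+h^2$ has no zero. Otherwise the maximum principle gives $h\equiv\kappa\in\{i,-i\}$, and

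$$\int|h_j-\kappa|^2dm_1\le2-2\operatorname{Re}[\bar\kappa h_j(1)]\to0.$$

A subsequence of $|t_j|$ would then tend to infinity almost everywhere on the imaginary axis. But $t_j\to Z_0$ almost everywhere on $i\Omega$.

Take a small circle around $\zeta$ that avoids the zeros and poles of $\beta\Psi$. By (19), $S_j\to0$ uniformly on this circle. The maximum principle gives $S_j(\zeta)\to0$, which is a contradiction. ∎

**Theorem 4:** Let Assumptions 1 and 2 hold, and let the flow have positive entropy. There are an admissible reference, with bounded time derivatives of every order, and a constant $J_0>0$ with the following property. For $f=0$, every controller that keeps $x$ almost surely bounded has $J\ge J_0$.

*Proof:* We use the Rokhlin–Sinai theorem for flows [17]. It states that an ergodic flow has a $\sigma$-algebra $\mathcal F_0$ such that the algebras $\mathcal F_t=\varphi_t^{-1}\mathcal F_0$ increase, generate the full $\sigma$-algebra, and have intersection $\mathcal P$. Positive entropy implies that they are not all equal.

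Let $\mathcal H$ be the complex space $L^2(\mathcal F_0)$, and define

$$\mathcal R=\int_0^\infty e^{-\zeta s}U_s\,ds.$$

This bounded operator does not preserve $\mathcal H$. If it did, so would its powers

$$\mathcal R^{m+1}=\frac1{m!}\int_0^\infty s^me^{-\zeta s}U_s\,ds.$$

For $g\in\mathcal H$ and $g'\perp\mathcal H$, the Laplace transform of $\langle U_sg,g'\rangle$ would then vanish to infinite order at $\zeta$. It would follow that $U_s\mathcal H\subset\mathcal H$ for all $s>0$, so all $\mathcal F_t$ would be equal.

Consider references $r=\int_0^\infty k(s)U_{-s}g\,ds$, with real $k\in C_c^\infty(0,\infty)$ and bounded real $g\in\mathcal H$. They have bounded time derivatives of every order, and they span a dense subspace of $\mathcal H$. So one of them satisfies

$$\Delta:=\operatorname{dist}(\mathcal Rr,\mathcal H)>0.$$

Fix this reference. By causality, $x(t)$ is $\mathcal F_t$-measurable.

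Since $N(\zeta)=0$ and $(A,B)$ is stabilizable, there is a complex row vector $l$ with $l(\zeta I-A)=C$ and $lB=0$. For $f=0$, this gives $\frac{d}{dt}(lx)=\zeta\,lx-y$. Boundedness of $x$ then forces

$$lx(t)=\int_0^\infty e^{-\zeta s}y(t+s)\,ds=U_t\mathcal Rr+\int_0^\infty e^{-\zeta s}e(t+s)\,ds.$$

The distance from $U_t\mathcal Rr$ to $L^2(\mathcal F_t)$ is $\Delta$. With $a=\operatorname{Re}\zeta$, the Cauchy–Schwarz inequality gives

$$a^2\Delta^2\le\int_0^\infty ae^{-as}\,\mathbb E\,e(t+s)^2\,ds\qquad(t\ge0).$$

If $J<\infty$, average this over $[0,T]$. For any $\epsilon>0$ and large $T$, the result is

$$a^2\Delta^2\le(J+\epsilon)\Big(1+\frac1{aT}\Big).$$

Thus $J_0=a^2\Delta^2$ has the required property. ∎

**Theorem 5:** Under Assumptions 1 and 2, the following hold for system (1).

1) Some sequence of admissible controllers achieves tracking if and only if the flow has zero entropy.

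2) Some sequence of admissible linear controllers achieves tracking if and only if the flow has singular spectrum.

*Proof:* Statement 1 follows from Theorems 2 and 4. Sufficiency in statement 2 is Theorem 1.

For necessity, the functions with singular power spectrum form a closed subspace of $L^2(\mu)$. Admissible references span a dense subspace, because bounded functions can be smoothed along the flow. If the spectrum is not singular, some admissible $r$ therefore has $\sigma_r^{\rm ac}\ne0$, and Theorem 3 applies. ∎

Statement 1 concerns all references generated by the flow. A flow of positive entropy may still generate particular references that can be tracked.

## 6. Example

Consider a system whose unstable zero dynamics contain the uncertainty:

$$\dot x_1=x_1-x_2+f(w,x_1),\qquad \dot x_2=10x_1-5x_2+u,\qquad y=x_2.$$

With $K_0=0$,

$$G=\frac{s-1}{s^2+4s+5},\qquad T_{11}=\frac{s+5}{s^2+4s+5},\qquad Z=\frac1{s-1}.$$

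Since $|T_{11}(i\omega)|^2=(25+\omega^2)/(25+6\omega^2+\omega^4)$, we have $\|T_{11}\|_\infty=\|Z\|_\infty=1$. Both assumptions hold for every $0<L<1$.

This range cannot be enlarged. For $L=1$, take $f=-x_1$ and $r=1$. Then $\dot x_1=-y$, so a bounded state forces $y$ to have time average zero. Hence $J\ge1$ for every admissible controller.

For $0<L<1$, all three cases allowed by Theorem 5 occur.

1) *Linear control suffices.* Periodic and quasi-periodic flows have discrete spectrum. Theorem 1 covers the reference $2\sin t$ of [1], together with any admissible quasi-periodic uncertainty whose basic frequencies are known.

2) *Linear control fails and nonlinear control succeeds.* Fix an irrational $\gamma$ and a nonzero real $\chi\in C_c^\infty(0,1)$. Let

$$r(w(t))=\sum_{k\in\mathbb Z}\cos\!\Big(2\pi\big[w_1+kw_2+\tfrac12k(k-1)\gamma\big]\Big)\,\chi(t+w_3-k),$$

with $(w_1,w_2,w_3)$ uniform on $[0,1)^3$. This interpolated chirp is generated by the unit suspension of the torus map $(w_1,w_2)\mapsto(w_1+w_2,w_2+\gamma)$, which is ergodic and has zero entropy [9]. The coefficients are uncorrelated, so $\sigma_r$ has a nonzero density. By Theorem 3, all admissible linear controllers share a positive error bound from below. The observers of Theorem 2 give $J_j\to0$ without knowing $\gamma$.

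3) *No controller suffices.* The geodesic flow of a compact hyperbolic surface has positive entropy for the Liouville measure. By Theorem 4, it generates a smooth bounded reference with a positive error bound from below for every admissible controller.

## 7. Conclusion

For Lipschitz-uncertain non-minimum-phase systems satisfying Assumptions 1 and 2, arbitrarily accurate mean-square tracking is characterized by the flow that generates the signals. The condition is zero entropy for causal controllers and singular spectrum for linear time-invariant controllers. Extended observers attain both limits with a fixed robustness margin. The results give no rate in $j$ and no bound on the observer order. Such bounds, small peak error, and multivariable plants remain to be studied.

## References

[1] X. Wang, Z. Chen, Z. Yuan, Output tracking based on extended observer for nonlinear uncertain systems, *Control and Decision* 19(10), 2004, 1113–1116; arXiv version, 2023.

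[2] B. A. Francis, G. Zames, On $H^\infty$-optimal sensitivity theory for SISO feedback systems, *IEEE Trans. Automat. Control* 29, 1984.

[3] A. Isidori, C. I. Byrnes, Output regulation of nonlinear systems, *IEEE Trans. Automat. Control* 35, 1990.

[4] S. Nazrulla, H. K. Khalil, Output regulation of non-minimum phase nonlinear systems using an extended high-gain observer, *Proc. IEEE Int. Conf. Control and Automation*, 2009.

[5] M. Bin, D. Astolfi, L. Marconi, About robustness of control systems embedding an internal model, *IEEE Trans. Automat. Control* 68, 2023.

[6] S. Devasia, D. Chen, B. Paden, Nonlinear inversion-based output tracking, *IEEE Trans. Automat. Control* 41, 1996.

[7] D. Astolfi, L. Praly, L. Marconi, Harmonic internal models for structurally robust periodic output regulation, *Systems Control Lett.* 161, 2022.

[8] D. Astolfi, L. Praly, L. Marconi, Nonlinear robust periodic output regulation of minimum phase systems, *Math. Control Signals Systems* 34, 2022.

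[9] I. P. Cornfeld, S. V. Fomin, Ya. G. Sinai, *Ergodic Theory*, Springer, 1982.

[10] K. Zhou, J. C. Doyle, K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.

[11] K. Hoffman, *Banach Spaces of Analytic Functions*, Prentice-Hall, 1962, Chapter 6.

[12] E. Bishop, A general Rudin–Carleson theorem, *Proc. Amer. Math. Soc.* 13, 1962.

[13] P. Gahinet, P. Apkarian, A linear matrix inequality approach to $H_\infty$ control, *Int. J. Robust Nonlinear Control* 4, 1994.

[14] B. Ya. Ryabko, Prediction of random sequences and universal coding, *Problems Inform. Transmission* 24, 1988.

[15] N. Cesa-Bianchi, G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[16] P. P. Khargonekar, A. Tannenbaum, Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty, *IEEE Trans. Automat. Control* 30, 1985.

[17] B. M. Gurevich, Perfect partitions for ergodic flows, *Funct. Anal. Appl.* 11, 1977; see also F. Blanchard, Partitions extrémales des flots d'entropie infinie, *Z. Wahrsch. Verw. Gebiete* 36, 1976.
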